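# Rigidity of the Conditional Mean in Correlated Random Effects Probit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated random effects probit models write the unobserved effect as a function of the covariate history plus an independent normal error. Recent work lets this function be very flexible. We ask which functions are possible. If the covariates are i.i.d. over time given an unrestricted latent type, then under a mild regularity condition the function must be the time average of a one-period function. We characterize exactly the time averages compatible with a given covariate distribution. If the covariates have arbitrary serial dependence but contain independent normal noise, however small, the function must be linear. More generally, decay of a characteristic function at the rate $\exp(-c|\omega|^q)$ forces linearity when $q>4/3$, and this exponent is sharp. In the conditionally i.i.d. case, approximate sparsity follows from summability of the canonical correlations between two periods. This yields $\sqrt n$ inference on average partial effects without assuming that the conditional mean is smooth or sparse.

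JEL Classification: C14, C23, C25

Keywords: Correlated random effects probit; Mundlak and Chamberlain devices; Approximate sparsity; Canonical correlations; Partial effects

## 1 Introduction

Empirical work on binary and fractional responses in short panels usually begins with the model

$$\mathbb E(Y_{it}\mid W_i,\alpha_i)=\Phi(W_{it}\beta_0+\alpha_i),\qquad t=1,\dots,T,\quad i=1,\dots,n. \tag{1}$$

Here $Y_{it}\in[0,1]$, $W_i=(W_{i1},\dots,W_{iT})$ is the covariate history, $\alpha_i$ is an unobserved effect, and $T\ge2$ is fixed. The correlated random effects (CRE) approach completes the model with

$$\alpha_i=g(W_i)+\eta_i,\qquad \eta_i\mid W_i\sim\mathcal N(0,\sigma_\eta^2). \tag{2}$$

Mundlak (1978) takes $g$ to be linear in the time averages of the covariates, and Chamberlain (1982) takes it to be linear in the whole history. Wooldridge and Zhu (2020) regard the form of $g$ as the main restriction in (2). They keep the independent normal error and let $g$ be an approximately sparse combination of many terms, such as within-unit variances, covariances, trends and polynomials. They also observe that economic theory does not say which terms to include.

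We ask whether (2) itself says which terms to include. The usual reason for dependence between $\alpha_i$ and $W_i$ is that persistent characteristics of the unit drive both. Equation (2) then describes a posterior distribution, and it requires that the covariates move this posterior without changing its shape. Which functions $g$ can arise in this way?

Our main contribution is to show that very few can. Suppose first that the covariates are i.i.d. over time given a latent type of any dimension. Under a regularity condition, we prove that

$$g(W_i)=\frac1T\sum_{t=1}^T h(W_{it})$$

for some function $h$. We then give a necessary and sufficient condition for $(h,\sigma_\eta^2)$ to be compatible with a given distribution of the covariates.

Suppose instead that the covariates have arbitrary serial dependence and contain nonsingular normal noise that is independent of everything else. We prove that $g$ must have Chamberlain's linear form, even when $\eta_i$ is logistic or Student. If conditionally i.i.d. covariates have normal first differences, $g$ must have Mundlak's form. In these settings the two classical specifications follow from the independence of $\eta_i$.

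The first result has a statistical consequence. When the canonical correlations between $W_{i1}$ and $W_{i2}$ are summable, $g$ is approximately sparse in the time averages of the canonical variates. The scaled coefficients lie in an ellipsoid determined by $T$ and the covariate distribution. We use this to obtain asymptotically normal estimators of average partial effects (APEs). The debiasing procedures of Wooldridge and Zhu (2020) and Hirshberg and Wager (2018) assume sparsity of unknown coefficients. Our corresponding condition concerns only the distribution of two periods of covariates.

These results concern the exact model (2), and they use assumptions on the covariate process that Wooldridge and Zhu do not make. They do not imply that a flexible specification is a poor approximation. For covariates with finite support, we determine exactly which changes to (2) restore flexibility. Exponential tails are enough, and so is a suitable form of heteroskedasticity.

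Section 2 states the assumptions, and Section 3 describes the inference procedure. Section 4 gives the theorems and compares them with earlier work. Section 5 applies them to common specifications, and Section 6 concludes. Proofs are in Sections A and B.

**Notation.** We omit the index $i$ for a generic unit. Each $W_t$ is a row vector in $\mathbb R^K$, and $W$ is a row vector in $\mathbb R^{KT}$. For a function $h$ on $\mathbb R^K$, put $\bar h(W)=T^{-1}\sum_t h(W_t)$. Also put $\bar W=T^{-1}\sum_tW_t$ and $\ddot W_t=W_t-\bar W$. The Euclidean norm is $|\cdot|$, the imaginary unit is $\mathrm i$, and $\phi=\Phi'$. A finite measure on $\mathbb R^{KT}$ is an *i.i.d. mixture* if it equals $\int Q^{\otimes T}\,\Pi(dQ)$ for a finite measure $\Pi$ on probability laws $Q$. The letters $c$ and $C$ denote positive constants that may vary between occurrences.

## 2 Correlated random effects and latent types

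**Assumption 2.1:** $\alpha=g(W)+\eta$, where $g$ is Borel measurable and $\eta$ is independent of $W$.

We speak of the *normal case* when $\eta\sim\mathcal N(0,\sigma_\eta^2)$ with $\sigma_\eta>0$. In that case (1) gives

$$\mathbb E(Y_t\mid W)=\Phi(u_t),\qquad u_t=W_t\beta^*+g^*(W),\qquad (\beta^*,g^*)=\frac{(\beta_0,g)}{\sqrt{1+\sigma_\eta^2}}. \tag{3}$$

The vector of APEs in period $t$ is $\tau_t=\mathbb E[\beta_0\phi(W_t\beta_0+\alpha)]=\beta^*\kappa_t$, where $\kappa_t=\mathbb E\phi(u_t)$. We write $\rho=\sigma_\eta^2/(1+\sigma_\eta^2)$.

We consider two descriptions of the covariates. The first is the de Finetti form of exchangeability.

**Assumption 2.2:** There is a random element $\xi$ of a standard Borel space, called the type, such that $\alpha$ is a function of $\xi$. Given $\xi$, the vectors $W_1,\dots,W_T$ are i.i.d. with law $P_\xi$.

The family $\{P_\xi\}$ and the law $\pi$ of $\xi$ are unrestricted, and $\alpha$ need not determine $P_\xi$. Under Assumptions 2.1 and 2.2, permuting the periods leaves the conditional law of $\alpha$ unchanged. Hence $g(W)$ is almost surely invariant under such permutations.

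Let $P$ be the law of $W_1$. On the mean-zero functions in $L^2(P)$, define $\mathcal Cv(x)=\mathbb E[v(W_2)\mid W_1=x]$. Under Assumption 2.2 this operator is self-adjoint, and

$$\langle v,\mathcal Cv\rangle=\mathbb E\Big(\int v\,dP_\xi\Big)^2\ge0. \tag{4}$$

We say that *the canonical correlations are summable* if $\mathcal C$ has finite trace. Its positive eigenvalues are then denoted by $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $e_1,e_2,\dots$. If there are only finitely many, later eigenvalues are read as zero and omitted from sums.

**Assumption 2.3:** Either (a) $g$ is continuous, or (b) the laws $P_\xi$ have densities $p_\xi$ with respect to a common $\sigma$-finite measure $\nu$, and $\mathbb E\int p_\xi^2\,d\nu<\infty$.

Part (b) places no regularity condition on $g$. By Lemma B1, it follows from any one of these observable conditions:

- $W_1$ is discrete;
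- $W_1-W_2$ has a bounded Lebesgue density;
- the canonical correlations are summable.

The second description allows any serial dependence and any nonstationarity.

**Assumption 2.4:** For some $q>1$ and $c,C>0$,

$$\big|\mathbb E\exp(\mathrm is\alpha+\mathrm iW\omega)\big|\le C\exp(-c|\omega|^q)\qquad\text{for all } s\in\mathbb R,\ \omega\in\mathbb R^{KT}.$$

This holds with $q=2$ if $W=W^\circ+\zeta$, where $\zeta$ is nonsingular normal and independent of $(W^\circ,\alpha)$. The joint law of $(W^\circ,\alpha)$ is arbitrary. Under Assumption 2.2, it also follows from the observable condition

$$\big|\mathbb E\exp\{\mathrm i(W_1-W_2)\omega\}\big|\le C\exp(-c|\omega|^q)\qquad\text{for all }\omega\in\mathbb R^K. \tag{5}$$

Both facts are proved in Lemma B2. Assumption 2.4 excludes bounded covariates, whereas Assumptions 2.2 and 2.3 allow them.

## 3 Inference procedure

### 3.1 Dictionaries of time averages

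Let $\mathcal B\subset L^2(P)$ be a finite-dimensional space that contains the constants, with basis $b_1,\dots,b_m$. The regressors are

$$X_{it}=\big(W_{it},\bar b_1(W_i),\dots,\bar b_m(W_i)\big).$$

We measure the quality of $\mathcal B$ by the largest between-period correlation that it leaves out:

$$r(\mathcal B)=\sup\big\{\mathbb E[v(W_1)v(W_2)]:\ v\perp\mathcal B,\ \mathbb Ev(W_1)^2\le1\big\}. \tag{6}$$

This quantity involves neither the outcomes nor $g$. For $\mathcal B=\operatorname{span}(1,e_1,\dots,e_m)$ it equals $\lambda_{m+1}$.

### 3.2 Pooled quasi-maximum likelihood and debiasing

Suppose that $|u_{it}|\le B$ for a known $B$. For $|u|\le B$, let

$$\ell(u,y)=-y\log\Phi(u)-(1-y)\log\Phi(-u).$$

Outside this interval, continue $\ell$ by its second-order Taylor polynomials at $\pm B$.

Split the units into two halves. On each half, let $\hat\theta$ be the minimizer of $\sum_i\sum_t\ell(X_{it}\theta,Y_{it})$ with the smallest norm. For unit $i$, take the estimate from the other half and truncate $X_{it}\hat\theta$ to $[-B,B]$. Call the result $\hat u_{it}$, and put $\hat\varepsilon_{it}=Y_{it}-\Phi(\hat u_{it})$. With $\hat\Sigma=n^{-1}\sum_{i,t}\ddot W_{it}^\top\ddot W_{it}$, the second step is

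$$\tilde\beta=\hat\Sigma^{-1}\frac1n\sum_{i,t}\ddot W_{it}^\top\Big(\hat u_{it}+\frac{\hat\varepsilon_{it}}{\phi(\hat u_{it})}\Big),\qquad \tilde\kappa_t=\frac1n\sum_i\big[\phi(\hat u_{it})-\hat u_{it}\hat\varepsilon_{it}\big],\qquad \tilde\tau_t=\tilde\beta\tilde\kappa_t. \tag{7}$$

This is a standard orthogonal correction with cross-fitting (Chernozhukov et al., 2018). What is new is the reason why the dictionary is adequate.

**Some intuitions**

Take $T=2$ and a binary covariate. Let $p=P_\xi(\{1\})$ and $f_{jk}=\mathbb P(W_1=j,W_2=k)>0$. The Cauchy–Schwarz inequality gives

$$\big(\mathbb E[e^{s\alpha}p(1-p)]\big)^2\le\mathbb E[e^{s\alpha}p^2]\;\mathbb E[e^{s\alpha}(1-p)^2].$$

By (2), the factor $\mathbb Ee^{s\eta}$ cancels, leaving

$$f_{01}^2\,e^{2sg(0,1)}\le f_{11}f_{00}\,e^{s[g(1,1)+g(0,0)]}.$$

Since $s$ can be large and of either sign, $g(0,1)$ must be the average of $g(0,0)$ and $g(1,1)$. Once $g$ is known to be a time average, only its one-period components remain to be controlled. A component with little correlation across periods carries little information about the type, so its coefficient must be small.

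## 4 Theoretical results

### 4.1 Time averages

**Theorem 4.1.** *(i) Suppose Assumptions 2.1–2.3 hold and $\mathbb Ee^{s\eta}<\infty$ for all real $s$. Then $g(W)=\bar h(W)$ almost surely for some Borel function $h$. If $g$ is continuous, one may take $h(x)=g(x,\dots,x)$.*

*(ii) Let $F$ be a probability law on $\mathbb R^{KT}$, $h$ a Borel function, and $\sigma_\eta>0$. A model with $W\sim F$ that satisfies Assumption 2.2 and (2) with $g=\bar h$ exists if and only if*

$$\exp\Big(-\frac{\bar h(w)^2}{2\sigma_\eta^2}\Big)F(dw)\quad\text{is an i.i.d. mixture.} \tag{8}$$

If $F$ meets one of the three observable conditions in Section 2, the theorem describes all possible pairs $(g,\sigma_\eta)$ in the normal case. Every bounded $h$ occurs for some $F$: take $F$ proportional to $\exp\{\bar h^2/(2\sigma_\eta^2)\}\,Q^{\otimes T}$.

**Remark.** Assumption 2.3 cannot be dropped. Let $A,S,U_1,U_2,\eta$ be independent standard normals, and put $\xi=(A,S,\eta)$, $W_t=(U_t,A+SU_t)$ and $\alpha=S+\eta$. Two periods reveal the slope, so (2) holds with $g(W)=S$. If $S=\bar h(W)$, conditioning on $\xi$ gives $h(W_1)=S$. But $S$ is not a function of $W_1$.

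**Remark.** Common dynamics are covered by a change of variables. Suppose $W_t=m_t(W_1,\dots,W_{t-1})+U_t$, where the functions $m_t$ are common to all units and the innovations $U_t$ satisfy Assumptions 2.2 and 2.3(b). Applying the theorem to $U$ gives $g(W)=T^{-1}\sum_th(U_t)$.

### 4.2 Linearity under arbitrary serial dependence

The next result does not use Assumption 2.2, and it requires no moments of $\eta$. Let $\chi(s)=\mathbb Ee^{\mathrm is\eta}$ and $q'=q/(q-1)$.

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.4 hold.*

*(i) If $\chi(s)\ne0$ for arbitrarily large $s$, then $g(W)$ is almost surely a polynomial in $W$ of degree less than $q'$.*

*(ii) In the normal case, the degree is at most $q'/2$.*

*(iii) The bound in (ii) is sharp. For every integer $m\ge1$ and every $T\ge2$, there is a normal-case model with $K=1$ and $g(W)=T^{-1}\sum_tW_t^m$ that satisfies Assumptions 2.2 and 2.4 and condition (5), with $q=2m/(2m-1)$.*

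The condition on $\chi$ holds for normal, logistic and Student errors, among others.

**Corollary 4.1.** *Suppose Assumption 2.1 holds and $\chi(s)\ne0$ for arbitrarily large $s$.*

*(i) If $W=W^\circ+\zeta$, with $\zeta$ nonsingular normal and independent of $(W^\circ,\alpha)$, then $g(W)=\gamma_0+\sum_tW_t\gamma_t$.*

*(ii) If Assumption 2.2 holds and $W_1-W_2$ is nonsingular normal, then $g(W)=\gamma_0+\bar W\gamma$. In the normal case, normality of $W_1-W_2$ can be replaced by (5) with any $q>4/3$, but not with $q=4/3$.*

In part (ii), the covariates need not be normal given the type. The distributional condition concerns only the observed first difference.

### 4.3 Approximate sparsity and asymptotic normality

**Theorem 4.3.** *Suppose Assumptions 2.1–2.3 hold in the normal case, and $\mathbb E\alpha^2<\infty$.*

*(i) For every space $\mathcal B$ as in Section 3.1,*

$$\min_{b\in\mathcal B}\mathbb E\big[g^*(W)-\bar b(W)\big]^2\le T^2\big[1+\operatorname{var}g^*(W)\big]\,r(\mathcal B). \tag{9}$$

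*(ii) If the canonical correlations are summable, then $g^*=\gamma_0^*+\sum_{j\ge1}\gamma_j^*\bar e_j$ in mean square, where*

$$\sum_{j\ge1}\gamma_j^{*2}\,\frac{(1-\lambda_j)\{1+(T-1)\lambda_j\}}{\lambda_j}\le T^2\rho<T^2. \tag{10}$$

*If also $\lambda_1<1$, then*

$$\sum_{j\ge1}|\gamma_j^*|\le T\Big(\sum_{j\ge1}\frac{\lambda_j}{1-\lambda_j}\Big)^{1/2},\qquad \mathbb E\Big(\sum_{j>m}\gamma_j^*\bar e_j\Big)^2\le\frac{T\lambda_{m+1}}{1-\lambda_{m+1}}=o(1/m). \tag{11}$$

Wooldridge and Zhu assume an $l_1$ bound and a small approximation error. In (11), bounds of both kinds follow from the model. The first inequality in (10) is an equality when $W_t=\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,U_t$, with $\xi,U_1,\dots,U_T$ independent standard normals, and $\alpha$ is a multiple of $\xi$.

**Assumption 4.1:** The units are i.i.d. and satisfy (1). The covariates are bounded, $|u_t|\le B$ for all $t$, and $\Sigma=\mathbb E\sum_t\ddot W_t^\top\ddot W_t$ is nonsingular.

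The serial dependence of the outcomes is unrestricted. Put $\varepsilon_t=Y_t-\Phi(u_t)$ and

$$\psi_t=\kappa_t\Sigma^{-1}\sum_{s=1}^T\frac{\ddot W_s^\top\varepsilon_s}{\phi(u_s)}+\beta^*\big[\phi(u_t)-u_t\varepsilon_t-\kappa_t\big].$$

**Theorem 4.4.** *Suppose Assumptions 2.1–2.3 hold in the normal case, together with Assumption 4.1. Use nonrandom spaces $\mathcal B_n$ with*

$$\dim\mathcal B_n=o(\sqrt n),\qquad r(\mathcal B_n)=o(1/\sqrt n). \tag{12}$$

*Then $\sqrt n(\tilde\tau_t-\tau_t)\to_d\mathcal N(0,\mathbb E\psi_t\psi_t^\top)$, and the sample analogue of $\mathbb E\psi_t\psi_t^\top$ is consistent.*

*Moreover, under Assumption 2.2, each of the following implies Assumption 2.3(b) and supplies spaces that satisfy (12).*

*(a) The canonical correlations are summable. Take $\mathcal B_n=\operatorname{span}(1,e_1,\dots,e_{m_n})$, with $m_n/\sqrt n\to0$ sufficiently slowly.*

*(b) $W_t\in[0,1]^K$, and $(W_1,W_2)$ has a density $k(x,y)$ with respect to $P\otimes P$ whose sections $k(\cdot,y)$ lie in a fixed Hölder ball of some order $a>K$. Take piecewise polynomials of degree $K$ on a regular grid with the number of cells of order $\sqrt n/\log n$.*

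The choice in (a) requires knowledge of the two-period covariate distribution. The choice in (b) does not, nor does it require knowledge of $a$. Although $g$ has $KT$ arguments, neither condition becomes stronger as $T$ increases.

### 4.4 Other conditional distributions

We now let the whole conditional distribution of $\alpha$ vary with the history. Suppose $W_t$ takes $J$ values. Let $N(W)$ count how often each value occurs, so that $N(W)$ belongs to $\mathcal S=\{N\in\mathbb Z_+^J:\sum_jN_j=T\}$.

**Theorem 4.5.** *Let $k_N$, $N\in\mathcal S$, be positive continuous probability densities on $\mathbb R$. The following are equivalent.*

*(i) There is a model satisfying Assumption 2.2 in which every history has positive probability and $\alpha$ has conditional density $k_{N(W)}$ given $W$.*

*(ii) Whenever $N\in\mathcal S$ is a convex combination $\sum_l\theta_lN^{(l)}$ of points of $\mathcal S$,*

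$$\sup_{a\in\mathbb R}\Big[\log k_N(a)-\sum_l\theta_l\log k_{N^{(l)}}(a)\Big]<\infty. \tag{13}$$

Suppose first that $k_N(a)=k(a-g_N)$ with $\log k$ Lipschitz. Then (13) always holds, so every symmetric $g$ is possible for some covariate distribution. This covers the logistic density, and also a normal density whose far tails are replaced by exponential ones. Thus the moment condition in Theorem 4.1 cannot be removed, and its conclusion is sensitive to the tails of $\eta$.

Suppose next that $k_N$ is the $\mathcal N(g_N,\sigma_N^2)$ density. The expression in (13) is then a polynomial in $a$ of degree at most two. It is bounded above exactly when

$$\frac1{\sigma_N^{2}}\ge\sum_l\frac{\theta_l}{\sigma_{N^{(l)}}^{2}},\qquad\text{and, in case of equality,}\qquad \frac{g_N}{\sigma_N^2}=\sum_l\theta_l\frac{g_{N^{(l)}}}{\sigma^2_{N^{(l)}}}. \tag{14}$$

The conditional precision must therefore be concave in the counts. If it is strictly concave, every symmetric mean is possible.

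### 4.5 Comparison with sufficient-statistic approaches

Altonji and Matzkin (2005) use exchangeability to motivate symmetric functions of the history as controls. Arkhangelsky and Imbens (2019) assume that $P_\xi$ belongs to an exponential family with a known sufficient statistic. They show that the average of this statistic is a sufficient control, which may enter in any way, and they leave a full treatment of its selection open. Liu, Poirier and Shiu (2023) assume sufficiency of an index and identify partial effects from it. These papers do not require (2).

Theorem 4.1 starts from (2) and assumes neither an exponential family nor an index. It shows that one time average is sufficient for $\alpha$ and enters linearly. Theorem 4.3 then tells us where to look for that average.

When the type is $\alpha$ itself and $\eta$ is normal, additivity can be read off from Bayes' rule. That case is close to classical characterizations of exponential families and conjugate priors (Ferguson, 1962; Diaconis and Ylvisaker, 1979). Theorem 4.1 shows that enlarging the type gives no nonadditive means. It has also been noted that imposing a CRE specification at several panel lengths restricts the covariate process (see Honoré, 2002). Our results use a single panel length.

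The relation between convex functions and logarithms of moment sequences, which underlies Theorem 4.5, is studied by Blekherman et al. (2022). The one-term version of (10) is the familiar bound on a correlation in terms of reliability.

### 4.6 Comparison with additive noise models

Hoyer et al. (2009) and Zhang and Hyvärinen (2009) study when two scalar variables admit regressions with independent errors in both directions, under differentiability assumptions. Janzing et al. (2009) introduce a scalar confounder with independent additive errors and prove partial identifiability in a small-noise limit. Schennach and Hu (2013) identify a regression on a scalar latent variable with mutually independent errors.

Corollary 4.1(i) restricts the noise in the regressor more than these papers do. In return, it allows any dimension, any measurable $g$, and any joint law of $(W^\circ,\alpha)$. We know of no earlier counterpart to the degree bounds in Theorem 4.2 or to the exponent $4/3$. The use of growth estimates for entire functions follows the proofs of the Cramér and Marcinkiewicz theorems (see Lukacs, 1970).

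## 5 Application to common specifications

Throughout this section we maintain Assumption 2.2.

**Variances, covariances and trends.** Suppose (2) holds with a polynomial $g$, and the support of $W$ has nonempty interior. By Theorem 4.1, $g-\bar h$ is a polynomial that vanishes on this support, so it is zero. Hence no monomial in $g$ involves two different periods. For a scalar covariate, consider

$$g(W)=\gamma_0+\gamma_1\bar W+\gamma_2\bar W^2+\gamma_3\frac1T\sum_t\ddot W_t^2+\gamma_4\sum_t\Big(t-\frac{T+1}2\Big)W_t .$$

This specification can be correct only if $\gamma_2=\gamma_3$ and $\gamma_4=0$. The within-unit variance can enter only as part of $T^{-1}\sum_tW_t^2$.

**A binary policy variable.** Let $T=2$ and $W_t\in\{0,1\}$, with all $f_{jk}>0$. Then $g^*=\gamma_0^*+\gamma^*\bar W$. A positive symmetric measure on $\{0,1\}^2$ is an i.i.d. mixture exactly when its odds ratio is at least one. The weight in (8) lowers the log odds ratio by $\gamma^{*2}/(4\rho)$. The model therefore exists if and only if

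$$\gamma^{*2}\le4\rho\,\log\frac{f_{00}f_{11}}{f_{01}^2}. \tag{15}$$

The means in (3) do not identify $\sigma_\eta^2$, but together with the covariate distribution they bound it from below, and (15) is the sharp bound. With an odds ratio of 2, a coefficient $\gamma^*=1$ requires $\sigma_\eta^2>0.56$. A coefficient with $|\gamma^*|\ge1.67$ is incompatible with every value of $\sigma_\eta^2$.

**Heteroskedastic probit.** A common extension of (2) keeps normality and sets $\operatorname{var}(\alpha\mid W)=\exp(\omega_0+\bar W\omega)$. Suppose the covariates have finite support and every history is possible. The precision is strictly convex in $\bar W\omega$, so (14) fails unless the variance is constant.

## 6 Conclusion and future directions

We have shown that the independent error in the CRE probit model largely determines the form of the conditional mean. With conditionally i.i.d. covariates, the mean is a time average whose complexity is controlled by between-period correlations. With an independent normal component in the covariates, it is linear under any serial dependence.

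Three questions remain open. We have not shown that summability of the canonical correlations is necessary for $\sqrt n$ inference, and higher-order corrections may weaken it. Theorem 4.5 treats only covariates with finite support. Finally, for unbalanced panels it would be useful to classify the models in which (2) holds at every panel length.

## A Main proofs

**Proof of Theorem 4.1(i).** The main tool is Lemma A1 below.

*Step 1: continuous $g$.* Fix $\epsilon>0$. Every $x$ has an open neighborhood $D$ such that $|g-g(x,\dots,x)|\le\epsilon$ on $D^T$. Take a countable subcover and make its sets disjoint. Lemma A1 applies. The step functions $h_\epsilon$ in its proof satisfy $|h_\epsilon(y)-g(y,\dots,y)|\le\epsilon$, which identifies $h$.

*Step 2: Assumption 2.3(b) with $T=2$.* For $\nu$-almost every $x$, the function $v(x):\xi\mapsto p_\xi(x)$ belongs to the separable Hilbert space $\mathbb H=L^2(\pi)$. The map $x\mapsto v(x)$ is measurable. Since $P$ has density $\mathbb Ep_\xi(x)$, we have $v(W_1)\neq0$ almost surely.

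The function $\Psi(c)=\mathbb E\Phi(c+\eta)$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. Bayes' rule gives

$$\Psi(g(W))=\mathbb E[\Phi(\alpha)\mid W]=R\big(v(W_1),v(W_2)\big),\qquad R(v,v')=\frac{\langle\Phi(\alpha)v,v'\rangle_{\mathbb H}}{\langle v,v'\rangle_{\mathbb H}}.$$

At each point $(v,v)$ with $v\ne0$, the function $R$ is continuous and takes a value in $(0,1)$. Hence $\mathbb H\setminus\{0\}$ is covered by countably many balls $U$ such that $\Psi^{-1}\circ R$ is within $\epsilon$ of a constant on $U\times U$. Their preimages under $v$, made disjoint, satisfy the hypothesis of Lemma A1.

*Step 3: Assumption 2.3(b) with $T\ge3$.* Let $W'$ be an independent copy of $W$ given $\xi$, and put $Z=(W_3,\dots,W_T)$. For almost every $z$, conditioning on $Z=z$ gives a two-period model with mean function $g(\cdot,\cdot,z)$. The law of $\eta$ is unchanged, and $\mathbb E[\int p_\xi^2d\nu\mid Z=z]<\infty$. By Step 2, $g(\cdot,\cdot,z)$ is almost surely additive. The four pairs in the next display have the same law given $Z$, so

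$$g(W_1,W_2,Z)-g(W_1',W_2,Z)-g(W_1,W_2',Z)+g(W_1',W_2',Z)=0\quad\text{a.s.}$$

The same holds for every pair of periods.

For $S\subseteq\{1,\dots,T\}$, let $W^S$ have entries $W_t$ for $t\in S$ and $W_t'$ otherwise. Each mixed second difference of $S\mapsto g(W^S)$ has the law of one of the expressions just considered, so it vanishes almost surely. Therefore

$$g(W)=g(W')+\sum_t\big[g(W^{\{t\}})-g(W')\big]\quad\text{a.s.}$$

Put $A_\xi=\{p_\xi>0\}$. For almost every $\xi$, we can fix $W'$ by Fubini's theorem and average over permutations of the periods. This gives a Borel function $h_\xi$ with $g=\bar h_\xi$, $\nu^{\otimes T}$-almost everywhere on $A_\xi^T$. Call such a type good.

For two good types, $\sum_t(h_\xi-h_{\xi'})(w_t)=0$ almost everywhere on $(A_\xi\cap A_{\xi'})^T$. Hence $h_\xi=h_{\xi'}$ almost everywhere on $A_\xi\cap A_{\xi'}$. Because $\nu$ is $\sigma$-finite, there are countably many good types whose sets cover each good $A_\xi$ up to a null set. Joining their functions gives one Borel function $h$ that agrees with $h_\xi$ almost everywhere on $A_\xi$, for every good $\xi$. Thus $g(W)=\bar h(W)$ almost surely. □

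**Proof of Theorem 4.1(ii).** Write $\sigma=\sigma_\eta$, and let $F_0$ be the finite measure in (8).

Suppose the model exists. For almost every $a$, the law of $W$ given $\alpha=a$ is proportional to $e^{a\bar h/\sigma^2}F_0$. It is an i.i.d. mixture by Assumption 2.2. Fix such an $a$ and multiply by $\prod_te^{-ah(w_t)/(T\sigma^2)}$. Each component remains a product of identical measures. These measures are finite for almost every component, because $F_0$ is finite. Normalizing them proves (8).

Conversely, let $F_0=\int Q^{\otimes T}\Pi(dQ)$. Give $(\alpha,Q,W)$ the measure

$$\sigma^{-1}\phi(a/\sigma)\,da\;\Pi(dQ)\prod_te^{ah(w_t)/(T\sigma^2)}Q(dw_t).$$

Its $(a,w)$-marginal is $\sigma^{-1}\phi\{(a-\bar h(w))/\sigma\}\,da\,F(dw)$. It is therefore a probability measure under which $W\sim F$ and (2) holds. Assumption 2.2 holds with $\xi=(\alpha,Q)$. □

**Proof of Theorem 4.2.** Put $d=KT$. For real $s$ and $z\in\mathbb C^d$, define

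$$G_s(z)=(2\pi)^{-d}\int e^{-\mathrm iz\omega}\,\mathbb E e^{\mathrm is\alpha+\mathrm iW\omega}\,d\omega .$$

By Assumption 2.4 and Young's inequality, $G_s$ is entire and

$$|G_s(z)|\le C_1\exp(c_1|z|^{q'}), \tag{16}$$

where the constants do not depend on $s$. Fourier inversion shows that $f=G_0$ is the density of $W$. By Assumption 2.1, it also shows that

$$G_s=\chi(s)\,f\,e^{\mathrm isg}\quad\text{almost everywhere on }\mathbb R^d. \tag{17}$$

Choose $s_0>0$ such that $\chi$ has no zero in $[-s_0,s_0]$. Choose a real ball $U$, with center $x_0$, on which $f>0$. For $|s|\le s_0$, put $R_s=G_s/(\chi(s)f)$. By (17) and the identity theorem,

$$R_{s_0/k}^{\,k}=R_{s_0},\qquad k=1,2,\dots, \tag{18}$$

as meromorphic functions.

*Step 1: $g$ has an analytic version on $U$.* On $U$, the function $R_{s_0}$ is analytic and has modulus one. Thus $R_{s_0}=e^{\mathrm is_0\tilde g}$ for a real-valued analytic function $\tilde g$. The function $s_0(g-\tilde g)/(2\pi)$ is almost everywhere an integer.

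By (18), $R_{s_0/k}e^{-\mathrm is_0\tilde g/k}$ is a continuous function with values in the $k$th roots of unity, so it is constant. The integer is therefore almost everywhere constant modulo every $k$, and hence constant. After shifting $\tilde g$, we have $g=\tilde g$ almost everywhere on $U$. By continuity, $G_s=\chi(s)fe^{\mathrm is\tilde g}$ throughout $U$, for every real $s$.

*Step 2: extension along complex lines.* Fix a real unit vector $v$, and restrict all functions to the line $x_0+zv$, $z\in\mathbb C$. Neither $f$ nor $G_{s_0}$ vanishes at $z=0$. By (18), the order of any zero or pole of $R_{s_0}$ on this line is divisible by every $k$. So there are no zeros or poles, and

$$R_{s_0}(x_0+zv)=e^{\mathrm is_0H(z)},\qquad H(z)=\sum_{j\ge0}a_jz^j,$$

with $H$ entire and $H(0)=\tilde g(x_0)$. For small real $z$ we have $H(z)=\tilde g(x_0+zv)$, so the $a_j$ are real. The identity theorem gives $G_s(x_0+zv)=\chi(s)f(x_0+zv)e^{\mathrm isH(z)}$ for all real $s$ and complex $z$. Applying (16) to $s$ and $-s$ yields

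$$\log|\chi(s)|+|s|\,|\operatorname{Im}H(z)|+\log|f(x_0+zv)|\le C_2+c_2|z|^{q'}, \tag{19}$$

with constants that do not depend on $s$.

*Step 3: the degree.* Let $\mathcal M_R$ denote the average over the circle $|z|=R$. Subharmonicity gives $\mathcal M_R\log|f(x_0+zv)|\ge\log f(x_0)$. Since $\operatorname{Im}H(Re^{\mathrm i\theta})=\sum_{j\ge1}a_jR^j\sin j\theta$, we also have

$$|a_j|R^j\le2\,\mathcal M_R|\operatorname{Im}H|\quad(j\ge1),\qquad \mathcal M_R(\operatorname{Im}H)^2=\tfrac12\sum_{j\ge1}a_j^2R^{2j}.$$

For (i), fix $s\ne0$ with $\chi(s)\ne0$ and average (19). This gives

$$|s|\,|a_j|R^j\le 2c_2R^{q'}+C(s).$$

Letting $R\to\infty$ shows that $a_j=0$ for $j>q'$, and that $|a_j|\le2c_2/|s|$ if $j=q'$. Since $s$ can be arbitrarily large, $a_j=0$ for all $j\ge q'$.

For (ii), we have $\log\chi(s)=-\sigma_\eta^2s^2/2$. Maximizing (19) over $s$ replaces its first two terms by $(\operatorname{Im}H(z))^2/(2\sigma_\eta^2)$. Averaging now gives $\sum_{j\ge1}a_j^2R^{2j}\le C(1+R^{q'})$. Hence $a_j=0$ whenever $2j>q'$.

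The direction $v$ was arbitrary, so $\tilde g$ is a polynomial of the stated degree. The identity $G_s=\chi(s)fe^{\mathrm is\tilde g}$ then extends from $U$ to $\mathbb R^d$. Comparing it with (17) for $s=s_0/k$, $k\ge1$, gives $g(W)=\tilde g(W)$ almost surely.

*Step 4: sharpness.* Let $h(x)=x^m$ and $\sigma_\eta=1$. Let $F$ have density proportional to $e^{L(w)}$, where

$$L(w)=\tfrac12\bar h(w)^2-\sum_tw_t^{2m}.$$

Since $\bar h(w)^2\le T^{-1}\sum_tw_t^{2m}$, we have $L(x)\le-c|x|^{2m}$ for real $x$. The measure in (8) is a product measure, so Theorem 4.1(ii) provides a model with $g=\bar h$.

The polynomial $L$ is homogeneous of degree $2m$. Expanding it and using Young's inequality gives

$$\operatorname{Re}L(x+\mathrm iy)\le-\tfrac c2|x|^{2m}+C|y|^{2m}.$$

We may therefore shift the contour of integration by $\mathrm iy$, obtaining $|\mathbb Ee^{\mathrm iW\omega}|\le C'\exp(C|y|^{2m}-y\omega)$. With $q=2m/(2m-1)$ and $y=\delta|\omega|^{q-2}\omega^\top$, the exponent is $(C\delta^{2m}-\delta)|\omega|^q$. Its coefficient is negative for small $\delta>0$. This proves (5), and Lemma B2 gives Assumption 2.4. □

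**Proof of Corollary 4.1.** By Lemma B2, Assumption 2.4 holds in each case. Theorem 4.2(i) with $q=2$, or Theorem 4.2(ii) with $q>4/3$, shows that $g$ is affine. Under Assumption 2.2, $g$ is also almost surely symmetric. Since $W$ has a density, its slopes are then equal across periods. Theorem 4.2(iii) with $m=2$ is a counterexample at $q=4/3$. □

**Proof of Theorem 4.3.** By Theorem 4.1, $g^*=\bar h$ for some $h$. Given $\xi$, the variable $\bar h$ is a square-integrable average of i.i.d. terms. Thus $h\in L^2(P_\xi)$ and $\mathbb E[\bar h^2\mid\xi]\ge T^{-1}\int h^2dP_\xi$. It follows that $h\in L^2(P)$. We may subtract its mean.

Let $\alpha^*=\alpha/\sqrt{1+\sigma_\eta^2}$, so that $\operatorname{var}\alpha^*=\operatorname{var}g^*+\rho$. Let $\mathcal V=\{I+(T-1)\mathcal C\}/T$, and note that $\mathcal V\succeq I/T$. For every mean-zero $v\in L^2(P)$,

$$\langle h,\mathcal Vv\rangle=\operatorname{cov}(\bar h,\bar v)=\operatorname{cov}(\alpha^*,\bar v)=\operatorname{cov}\Big(\alpha^*,\int v\,dP_\xi\Big). \tag{20}$$

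For (i), let $h_\perp$ be the residual from projecting $h$ on $\mathcal B$. Take $v=\mathcal V^{-1}h_\perp$ in (20). By (4) and the Cauchy–Schwarz inequality,

$$\|h_\perp\|^4\le\operatorname{var}(\alpha^*)\,\langle h_\perp,\mathcal V^{-2}\mathcal Ch_\perp\rangle\le T^2\operatorname{var}(\alpha^*)\,r(\mathcal B)\,\|h_\perp\|^2 .$$

Since $\mathbb E\bar h_\perp^2\le\|h_\perp\|^2$, this proves (9).

For (ii), equations (4) and (20) show that $h$ is orthogonal to the kernel of $\mathcal C$. Thus $h=\sum_j\gamma_j^*e_j$. The variables $\bar e_j$ are uncorrelated, with variances $v_j=\{1+(T-1)\lambda_j\}/T$. The variables $\int e_j\,dP_\xi$ are uncorrelated, with variances $\lambda_j$. By (20), their covariances with $\alpha^*$ are $\gamma_j^*v_j$. Bessel's inequality gives

$$\sum_j\frac{\gamma_j^{*2}v_j^2}{\lambda_j}\le\operatorname{var}\alpha^*=\rho+\sum_j\gamma_j^{*2}v_j .$$

Since $v_j-\lambda_j=(1-\lambda_j)/T$, this is (10).

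The first bound in (11) follows from (10) by the Cauchy–Schwarz inequality. The second follows because $\lambda/(1-\lambda)$ is increasing. Finally, $m\lambda_m\to0$ for every summable nonincreasing sequence. □

**Proof of Theorem 4.4.** Assumption 4.1 makes $g^*$ bounded, so (9) applies. Fix one half of the sample. For a unit in it, let $D_n$ be the expectation of $\sum_t(\hat u_{it}-u_{it})^2$ given the other half. Lemma A2, together with (9) and (12), gives $\mathbb ED_n=o(n^{-1/2})$.

For $v\in[-B,B]^T$, put

$$S_i(v)=\sum_s\ddot W_{is}^\top\Big[v_s-u_{is}+\frac{Y_{is}-\Phi(v_s)}{\phi(v_s)}\Big],\qquad Z_i(v)=\phi(v_t)-v_t\{Y_{it}-\Phi(v_t)\}.$$

The within transformation removes $g^*$. Hence

$$\tilde\beta-\beta^*=\hat\Sigma^{-1}\frac1n\sum_iS_i(\hat u_i),\qquad \tilde\kappa_t=\frac1n\sum_iZ_i(\hat u_i).$$

Both functions are uniformly bounded and Lipschitz in $v$. Taylor's theorem and $\phi'(x)=-x\phi(x)$ give

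$$\big|\mathbb E[S_i(v)-S_i(u_i)\mid W_i]\big|+\big|\mathbb E[Z_i(v)-Z_i(u_i)\mid W_i]\big|\le C|v-u_i|^2 .$$

Consider the change in either half-sample average when $\hat u_i$ is replaced by $u_i$. Given the other half, it has mean $O(D_n)$ and variance $O(D_n/n)$, so it is $o_p(n^{-1/2})$. Since $\hat\Sigma\to_p\Sigma$, the product rule gives

$$\sqrt n(\tilde\tau_t-\tau_t)=n^{-1/2}\sum_i\psi_{it}+o_p(1).$$

The central limit theorem applies. The same Lipschitz bounds show that the estimated $\psi_{it}$ converge in empirical mean square, which proves consistency of the variance estimator.

In case (a), $r(\mathcal B_n)=\lambda_{m_n+1}=o(1/m_n)$. Thus (12) holds if $m_n/\sqrt n\to0$ sufficiently slowly.

In case (b), we may assume $a\le K+1$. With $m$ cells, each section $k(\cdot,y)$ is uniformly within $Cm^{-a/K}$ of an element of $\mathcal B$. For $v\perp\mathcal B$ with $\|v\|\le1$, this gives $|\int v(x)k(x,y)P(dx)|\le Cm^{-a/K}$. Hence $r(\mathcal B)\le Cm^{-a/K}$, and (12) follows. The min–max principle gives $\lambda_{\dim\mathcal B}\le r(\mathcal B)$, so the canonical correlations are summable. In both cases, Lemma B1 gives Assumption 2.3(b). □

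**Proof of Theorem 4.5.** Suppose (i) holds. Let $f_N$ be the probability of one history with counts $N$, and let $f_\alpha$ be the density of $\alpha$. Label the covariate values $1,\dots,J$. For almost every $a$,

$$f_N\,k_N(a)=f_\alpha(a)\;\mathbb E\Big[\prod_jP_\xi(\{j\})^{N_j}\,\Big|\,\alpha=a\Big].$$

Hölder's inequality gives $f_Nk_N(a)\le\prod_l\{f_{N^{(l)}}k_{N^{(l)}}(a)\}^{\theta_l}$. By continuity this holds for every $a$, which proves (ii).

Now suppose (ii) holds. Let $\varphi_a$ be the lower convex envelope of $N\mapsto\log k_N(a)$. Its value at $N$ solves a linear program whose feasible set has finitely many vertices and does not depend on $a$. By (13), there is therefore a finite $R$ with

$$0\le\log k_N(a)-\varphi_a(N)\le R\qquad\text{for all }a\text{ and }N.$$

For each $M\in\mathcal S$, choose an affine function that supports $\varphi_a$ at $M$. It can be chosen measurably in $a$ from the finitely many functions that interpolate $\log k_N(a)$ on maximal affinely independent subsets of $\mathcal S$. Add the tangent of $L|N|^2$ at $M$, where $L>0$. The resulting affine function $l_{a,M}$ satisfies

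$$l_{a,M}(N)\le\varphi_a(N)+L|N|^2-L|N-M|^2,$$

with equality at $N=M$.

The matrix with entries $A_{NM}=\exp\{l_{a,M}(N)-\varphi_a(N)-L|N|^2\}$ thus has unit diagonal and off-diagonal entries at most $e^{-L}$. The vector with entries $y_N=k_N(a)e^{-\varphi_a(N)}$ lies in $[1,e^R]^{\mathcal S}$. For $L$ large, depending only on $R$ and the size of $\mathcal S$, the Neumann series shows that $x(a)=A^{-1}y$ has positive entries. Therefore

$$e^{L|N|^2}k_N(a)=\sum_{M\in\mathcal S}x_M(a)\,e^{l_{a,M}(N)} .$$

Give $(\alpha,M,W)$ the density proportional to $x_M(a)\exp\{l_{a,M}(N(w))\}$. Its total mass is finite, and $\alpha$ has conditional density $k_{N(W)}$. Because $l_{a,M}$ is affine in the counts, the covariates are i.i.d. given $\xi=(\alpha,M)$. □

**Lemma A1.** *Suppose Assumptions 2.1 and 2.2 hold, and $M(s)=\mathbb Ee^{s\eta}<\infty$ for all real $s$. Suppose that for every $\epsilon>0$ there are countably many disjoint Borel sets $D_k$, of total $P$-probability one, and constants $c_k$ such that $|g(W)-c_k|\le\epsilon$ almost surely on $\{W\in D_k^T\}$. Then $g(W)=\bar h(W)$ almost surely for some Borel function $h$.*

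**Proof.** Fix $k_1,\dots,k_T$. Put $D=D_{k_1}\times\dots\times D_{k_T}$ and $\bar c=T^{-1}\sum_tc_{k_t}$. By Hölder's inequality,

$$\begin{aligned}M(s)\,\mathbb E\big[e^{sg(W)}1\{W\in D\}\big]&=\mathbb E\Big[e^{s\alpha}\prod_tP_\xi(D_{k_t})\Big]\\&\le\prod_t\Big(\mathbb E\big[e^{s\alpha}P_\xi(D_{k_t})^T\big]\Big)^{1/T}\\&=M(s)\prod_t\Big(\mathbb E\big[e^{sg(W)}1\{W\in D_{k_t}^T\}\big]\Big)^{1/T}\le M(s)\,e^{s\bar c+|s|\epsilon}.\end{aligned}$$

Cancel $M(s)$ and let $s\to\pm\infty$. It follows that $|g(W)-\bar c|\le\epsilon$ almost surely on $\{W\in D\}$. Thus $h_\epsilon=\sum_kc_k1_{D_k}$ satisfies $|g(W)-\bar h_\epsilon(W)|\le\epsilon$ almost surely.

For two values $\epsilon$ and $\epsilon'$, the difference $h_\epsilon-h_{\epsilon'}$ is constant on each cell $E$ of the common refinement of the two partitions. If $P(E)>0$, Jensen's inequality gives $\mathbb P(W\in E^T)\ge P(E)^T>0$. Hence $|h_\epsilon-h_{\epsilon'}|\le\epsilon+\epsilon'$ on $E$. The functions $h_{1/m}$ therefore converge uniformly outside a $P$-null set, and their limit is the required $h$. □

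**Lemma A2.** *Suppose (3) holds and $|u_t|\le B$. Let $X_i$ be the $T\times p$ matrix of regressors of unit $i$. Compute $\hat\theta$ as in Section 3.2 from $n_1$ i.i.d. units, and let $\hat u_0$ be the truncated prediction for an independent unit $0$. Then*

$$\mathbb E|\hat u_0-u_0|^2\le C\Big(\delta^2+\frac p{n_1}\Big),\qquad \delta^2=\inf_\theta\mathbb E|X_0\theta-u_0|^2,$$

*where $C$ depends only on $B$ and $T$.*

**Proof.** Derivatives of $\ell$ are taken in its first argument. Since $-\log\Phi$ has a positive continuous second derivative, $0<c_0\le\ell''\le c_1$ on $\mathbb R\times[0,1]$. The scores $\ell'(u_{it},Y_{it})$ are bounded and have mean zero given $W_i$.

Let $\check\theta$ be the fit on all $n_1+1$ units. Stack their regressors, indices and scores as $\mathbf X$, $\mathbf u$ and $\mathbf s$. Let $\mathbf H$ be the orthogonal projection on the columns of $\mathbf X$. The first-order condition and strong convexity give

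$$c_0\,|\mathbf X\check\theta-\mathbf{Hu}|\le|\mathbf{Hs}|+c_1|\mathbf{Hu}-\mathbf u| .$$

Given the covariates, $\mathbf s$ has mean zero and a block-diagonal covariance matrix of bounded norm. Thus $\mathbb E|\mathbf{Hs}|^2\le Cp$. Also, $\mathbb E|\mathbf{Hu}-\mathbf u|^2\le(n_1+1)\delta^2$. Exchangeability of the units yields

$$\mathbb E|X_0\check\theta-u_0|^2\le C(\delta^2+p/n_1). \tag{21}$$

Let $k_0$ be the trace of the diagonal block of $\mathbf H$ for unit $0$, so that $\mathbb Ek_0\le p/(n_1+1)$. Put $\Delta=\hat\theta-\check\theta$, and let $\check s_0$ be the score vector of unit $0$ at $\check\theta$. The definition of $\mathbf H$ gives $|X_0\Delta|^2\le k_0|\mathbf X\Delta|^2$. The first-order conditions for the two fits give

$$c_0\big(|\mathbf X\Delta|^2-|X_0\Delta|^2\big)\le\check s_0^\top X_0\Delta .$$

On the event $k_0\le1/2$, these inequalities imply

$$|X_0\Delta|\le2k_0|\check s_0|/c_0\le Ck_0\big(1+|X_0\check\theta-u_0|\big).$$

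Truncation does not increase the error, so this event contributes at most $C(\delta^2+p/n_1)$, by (21). The event $k_0>1/2$ has probability at most $2p/n_1$, and on it $|\hat u_0-u_0|^2\le4TB^2$. □

**Remark.** This proof adapts the leave-one-out argument for truncated least squares in Mourtada, Vaškevičius and Zhivotovskiy (2021).

## B Additional lemmas

Write $\hat P_\xi$ for the characteristic function of $P_\xi$. Under Assumption 2.2, the characteristic function of $W_1-W_2$ is $\mathbb E|\hat P_\xi|^2$.

**Lemma B1:** *Under Assumption 2.2, each of the three observable conditions in Section 2 implies Assumption 2.3(b).*

**Proof.** If $W_1$ is discrete, take $\nu$ to be counting measure on its atoms. Then $\int p_\xi^2d\nu\le1$.

Next suppose $W_1-W_2$ has a bounded density. A nonnegative characteristic function of a bounded density is integrable (Feller, 1971, Section XV.3). Hence $\mathbb E\int|\hat P_\xi(\omega)|^2d\omega<\infty$. Plancherel's theorem gives the claim with Lebesgue measure as $\nu$.

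Finally, suppose the canonical correlations are summable. By (4), the operator $v\mapsto\int v\,dP_\xi$ from $L^2(P)$ to $L^2(\pi)$ has squared Hilbert–Schmidt norm $1+\sum_j\lambda_j$. It therefore has a kernel in $L^2(\pi\otimes P)$. Testing against indicator functions shows that this kernel is the joint density of $(\xi,W_1)$. The claim follows with $\nu=P$. □

**Lemma B2:** *(i) If $W=W^\circ+\zeta$, with $\zeta$ nonsingular normal and independent of $(W^\circ,\alpha)$, then Assumption 2.4 holds with $q=2$. (ii) Assumption 2.2 and (5) imply Assumption 2.4 with the same $q$.*

**Proof.** In case (i), independence gives $|\mathbb Ee^{\mathrm is\alpha+\mathrm iW\omega}|\le|\mathbb Ee^{\mathrm i\zeta\omega}|$. In case (ii), split $\omega$ into blocks $\omega_1,\dots,\omega_T$. Then

$$\big|\mathbb Ee^{\mathrm is\alpha+\mathrm iW\omega}\big|\le\mathbb E\prod_t|\hat P_\xi(\omega_t)|\le\min_t\big(\mathbb E|\hat P_\xi(\omega_t)|^2\big)^{1/2}.$$

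Apply (5) and use $\max_t|\omega_t|\ge|\omega|/\sqrt T$. □
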